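\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\epsilon}
\newcommand{\bl}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\sinc}{sinc}

\title{Nonuniform sampling of multiscale functions\\ with unknown scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

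\begin{document}
\maketitle

\begin{abstract}
A bandlimited multiscale function $f^\eps(x)=f(x,x/\eps)$ on $\RR^d$ can be sampled stably at the Landau rate on a grid that is tuned to $\eps$. We determine what is lost when the grid has to be chosen without knowledge of $\eps$. Fix the bandwidths of $f$, and let the sampling density $D\ge1$ exceed the Landau rate by a fixed factor, however close to one. We prove that there is a single grid of density $D$ whose condition number is at most
\[
\exp\Big(C\big(1+D^{-1}\log(1/\eps)\big)^{1/(d+1)}\Big)\qquad\text{for all }0<\eps\le1,
\]
where $C$ is independent of $\eps$ and $D$. In the worst case over a range of scales, no set of density $D$ does better, apart from the value of the constants. In contrast, every fixed periodic nonuniform grid and every cut-and-project set loses a power of $\eps$. The upper bound holds for any finite collection of compact bands in arbitrary positions, with $C$ depending on the shapes of the bands. It gives a universal sampling theorem with optimal dependence on the diameter of the spectrum.
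\end{abstract}

\section{Introduction}

Multiscale methods such as the heterogeneous multiscale method (HMM) \cite{AEEV,EE} avoid resolving the smallest wavelength $\eps$ throughout the computational domain. Engquist and Frederick \cite{EF} explained this saving in terms of sampling theory. The spectrum of a bandlimited two-scale function $f(x,x/\eps)$ has diameter of order $1/\eps$, but its measure does not depend on $\eps$. In one dimension, a macroscale grid carrying clusters of spacing $\delta x\sim\eps$ recovers the function stably at the minimal rate of Landau \cite{Landau}. Frederick \cite{Frederick} obtained a stability estimate of this kind in higher dimensions.

These grids are built from the value of $\eps$. In many problems that value is not available. The period and orientation of a microstructure may be unknown, several incommensurate scales may be present, and one set of sensors may have to serve many specimens. We therefore ask how stable a grid of density near the Landau rate can be if it has to work for all scales at once.

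Two partial answers are known. Universal sampling sets \cite{MM,OU} are stable for every compact spectrum whose measure is below their density, but these theorems are qualitative. Compressed sensing \cite{CT,RV} gives bounded condition numbers, but at a density that grows with $\log(1/\eps)$.

We determine the tradeoff between density and stability. Let the bandwidths of $f$ be fixed, and let $D\ge1$ exceed the Landau rate by a fixed factor. Let $\kappa^*$ be the best condition number that a set of density $D$ can guarantee for all $\eps\in[\eps_0,1]$. Then, for small $\eps_0$,
\begin{equation}\label{eq:law}
1+\log\kappa^*\ \asymp\ 1+\Big(\frac{\log(1/\eps_0)}{D}\Big)^{1/(d+1)},
\end{equation}
with constants independent of $\eps_0$ and $D$. One grid attains this bound for all $\eps_0$. At a fixed density the loss is therefore unbounded but smaller than every power of $1/\eps$. The main result, Theorem \ref{thm:main}, proves the upper bound for general multiband spectra. The sample points can be confined to prescribed small subdomains of the macroscale cells, as in HMM.

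The exponent has a simple heuristic explanation. A bandlimited envelope needs a distance of order $L$ to decay to $e^{-L}$. To hide a function from the grid at this level, its fast phases must be tuned to about $L$ digits at each of about $DL^d$ points. The unknown scale supplies only about $\log(1/\eps)$ digits.

Section \ref{sec:functions} describes the functions under study, and \S\ref{sec:background} reviews earlier work on sampling. The results are stated in \S\ref{sec:main}, which also contains the proofs of the lower bounds. In \S\ref{sec:local} we estimate the set on which a multiband function is small, uniformly in the positions of the bands. The grid is constructed and the main theorem is proved in \S\ref{sec:strategy}. Section \ref{sec:conclusions} contains concluding remarks.

\section{Functions from multiscale computation}\label{sec:functions}

We write $e(t)=e^{2\pi it}$ and $\sinc t=\sin(\pi t)/(\pi t)$. For a vector, $|x|$ is the maximum norm. For a set, $|S|$ is its Lebesgue measure. The norm of $L^2(\RR^d)$ is $\|\cdot\|$, and $\bl(S)$ is the space of functions in $L^2(\RR^d)$ whose Fourier transform $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$ vanishes outside $S$.

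Let $f(x,y)$ be $\ZZ^s$-periodic in $y\in\RR^s$, with bandwidth $N>0$ in $x$ and integer bandwidth $M\ge1$ in $y$. For a real $s\times d$ matrix $\Theta$ we consider
\begin{equation}\label{eq:model}
f(x,\Theta x)=\sum_{k\in\ZZ^s,\ |k|\le M}c_k(x)\,e(k\cdot\Theta x),\qquad c_k\in\bl([-N,N]^d).
\end{equation}
This covers periodic structures of any size and orientation, quasiperiodic structures, and functions $f(x,x/\eps_1,\dots,x/\eps_r)$ with no relation between the scales. The spectrum lies in $(2M+1)^s$ translates of $[-N,N]^d$, which may overlap. For $\Theta=\eps^{-1}I$ we obtain the class studied in \cite{EF}, which is $\bl(S_\eps)$ with
\begin{equation}\label{eq:Seps}
S_\eps=\bigcup_{k\in\ZZ^d,\ |k|\le M}\big([-N,N]^d+k/\eps\big).
\end{equation}

\begin{example}[Resonance, $d=1$]\label{ex:resonance}
Consider the grid $\{j\Delta x+k\delta x: j\in\ZZ,\ 0\le k\le 2M\}$ of \cite{EF}. If the true scale $\eps$ divides both $\Delta x$ and $\delta x$, then
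\[
f^\eps(x)=c(x)\big(e(x/\eps)-1\big)
\]
vanishes on the grid for every envelope $c$. An irrational ratio $\delta x/\Delta x$ removes these exact resonances, but approximate ones remain. We will see that no grid avoids them.
\end{example}

\section{Sampling theory for known and unknown spectra}\label{sec:background}

\begin{definition}
Let $X\subset\RR^d$ be locally finite and let $S$ be compact with $|S|>0$. Let $A$ and $B$ be the best constants in
\[
A\|f\|^2\le\sum_{x\in X}|f(x)|^2\le B\|f\|^2,\qquad f\in\bl(S).
\]
The \emph{condition number} is $\kappa(X,S)=B/A$. It is infinite if $A=0$ or $B=\infty$. The \emph{lower Beurling density} of $X$ is
\[
D^-(X)=\liminf_{r\to\infty}\ \inf_{y\in\RR^d}\ r^{-d}\,\#\big(X\cap(y+[0,r)^d)\big).
\]
\end{definition}

By Landau's theorem \cite{Landau}, $\kappa(X,S)<\infty$ implies $D^-(X)\ge|S|$. For $S_\eps$ with $1/\eps>2N$, this minimal rate is $(2M+1)^d(2N)^d$.

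When $X$ may depend on $S$, the diameter of $S$ is no obstacle. Nitzan, Olevskii and Ulanovskii \cite{NOU} showed that every set of finite measure on the line has a sampling set whose condition number is bounded by an absolute constant. The tradeoff between density and stability for a given spectrum is studied in \cite{LP}.

Olevskii and Ulanovskii \cite{OU} discovered that a single set of density $D$ can satisfy $\kappa(X,S)<\infty$ for all compact $S$ with $|S|<D$. Matei and Meyer \cite{MM} proved that simple quasicrystals, a class of cut-and-project sets, have this property in every dimension.

In signal processing the same question arises in spectrum-blind sampling with periodic nonuniform patterns \cite{FB,ME}. The restricted isometry estimates for partial Fourier matrices \cite{CT,RV} provide well conditioned patterns when the oversampling factor is at least logarithmic in the number of possible band positions. These estimates depend on the number of bands far more mildly than ours do. They do not apply when the density stays bounded as $\eps\to0$.

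\section{Main result}\label{sec:main}

We first describe where the sample points are allowed to lie.

\begin{definition}
Let $0<\Delta x\le1$ and $0<\rho<1$, let $P$ be a positive integer, and put $D=P/(\Delta x)^d$. The sets $\Delta x\,(j+[0,1)^d)$, $j\in\ZZ^d$, are the \emph{cells}. A \emph{layout} of density $D$ and volume fraction $\rho$ consists of $P$ disjoint compact subsets of every cell, called \emph{slots}, each of measure at least $\rho/D$. A \emph{grid} in this layout consists of exactly one point from each slot.
\end{definition}

Every such grid has Beurling density $D$, and $D\ge1$. For $P=1$ and small cubic slots, it is a small perturbation of a lattice. If the $P$ slots lie in one small cube in each cell, it is a clustered macro-micro grid whose microscale pattern may change from cell to cell.

\begin{theorem}\label{thm:main}
Every layout of density $D$ and volume fraction $\rho$ contains a grid $X$ with the following property. Let $\Sigma_1,\dots,\Sigma_n\subset\RR^d$ be nonempty compact sets and let $0<\eta<1$ satisfy
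\[
|\Sigma_1|+\dots+|\Sigma_n|\le(1-\eta)D .
\]
Then for all $R\ge2$, all $\omega_1,\dots,\omega_n\in[-R,R]^d$ and all $f\in\bl\big(\bigcup_j(\Sigma_j+\omega_j)\big)$,
\begin{equation}\label{eq:main}
\exp\bigg(-C\Big(1+\frac{\log R}{D}\Big)^{1/(d+1)}\bigg)\|f\|^2\ \le\ \frac1D\sum_{x\in X}|f(x)|^2\ \le\ C\|f\|^2 .
\end{equation}
The constant $C$ depends only on $d$, $\rho$, $\eta$ and $\Sigma_1,\dots,\Sigma_n$.
\end{theorem}

The case $n=1$ shows that $X$ is a universal sampling set. The next theorem shows that the dependence on $R$ and $D$ is optimal, even for the one-parameter family \eqref{eq:Seps} and with no restriction on the geometry of $X$.

\begin{theorem}\label{thm:lower}
Let $N>0$, $M\ge1$ and $D>0$, and let $X\subset\RR^d$ be any locally finite set with $D^-(X)\le D$. For every $0<\eps_0<\min\{1,(2N)^{-2}\}$ there is $\eps\in[\eps_0,\sqrt{\eps_0}]$ such that
\[
\kappa(X,S_\eps)\ \ge\ 2^{-d-8}\exp\bigg(\frac12\Big(\frac{N^d\log(1/\eps_0)}{D}\Big)^{1/(d+1)}\bigg).
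\]
\end{theorem}

\begin{corollary}\label{cor:law}
Let $0<\eta<1$, $D\ge1$ and $(2M+1)^d(2N)^d\le(1-\eta)D$. For $0<\eps_0<\min\{1,(2N)^{-2}\}$, the quantity
\[
\kappa^*=\inf_{D^-(X)\le D}\ \sup_{\eps_0\le\eps\le1}\kappa(X,S_\eps)
\]
satisfies \eqref{eq:law}, with constants that depend only on $d,N,M,\eta$.
\end{corollary}

\begin{proof}
For the upper bound use Theorem \ref{thm:main} with $P=1$, $\Delta x=D^{-1/d}$, $\rho=1/2$ and $R=2M/\eps_0$. For the lower bound use Theorem \ref{thm:lower} and $\kappa^*\ge1$.
\end{proof}

In particular, $\kappa^*$ stays bounded as $\eps_0\to0$ if and only if $D$ grows at least in proportion to $\log(1/\eps_0)$. At slightly more than twice the total measure of the bands, the scales are not needed for the reconstruction either.

\begin{corollary}[Recovery with unknown scales]\label{cor:blind}
Let $X$ be the grid of Theorem \ref{thm:main}, and assume $2(2M+1)^s(2N)^d\le(1-\eta)D$ with $0<\eta<1$. Let $0<\eps\le1$, and let $f_1,f_2$ be of the form \eqref{eq:model}, with possibly different matrices $\Theta$ whose entries are at most $1/\eps$ in modulus. If both fit the same data $(a_x)_{x\in X}$, in the sense that $D^{-1}\sum_{x\in X}|f_j(x)-a_x|^2\le\sigma^2$ for $j=1,2$, then
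\[
\|f_1-f_2\|\le\sigma\exp\Big(C\big(1+D^{-1}\log(1/\eps)\big)^{1/(d+1)}\Big),\qquad C=C(d,s,N,M,\eta,\rho).
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} to $f_1-f_2$, with $n=2(2M+1)^s$ and $R=2sM/\eps$.
\end{proof}

Data errors of size $\eps^\alpha$, as are typical of truncated homogenization expansions, thus cause reconstruction errors of size at most $\eps^{\alpha-o(1)}$. Grids with arithmetic structure do not have this stability.

\begin{proposition}\label{prop:arith}
Let $X\neq\emptyset$ have a bounded number of points per unit cube. Suppose that there are $v_1,\dots,v_r\in\RR^d$ and $C_0>0$ such that every $x\in X$ has the form $\sum_lk_lv_l$ with integers $|k_l|\le C_0(1+|x|)$. Then there is $c=c(X,N)>0$ such that, for every $\eps_0$ as in Theorem \ref{thm:lower}, some $\eps\in[\eps_0,\sqrt{\eps_0}]$ satisfies
\[
\kappa(X,S_\eps)\ge c\,\eps_0^{-1/r}.
\]
\end{proposition}

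The hypothesis holds for every finite union of cosets of a lattice. It also holds for every cut-and-project set $\{x:(x,x')\in\Lambda,\ x'\in U\}$, where $\Lambda\subset\RR^d\times\RR^{r-d}$ is a lattice and $U$ is bounded.

\subsection{Resonant scales}

The lower bounds come from the functions in Example \ref{ex:resonance} and Dirichlet's approximation theorem: given $k$ real numbers $\alpha_l$ and an integer $H\ge1$, there is an integer $1\le q\le H^k$ such that every $q\alpha_l$ is within $1/H$ of an integer.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let
\[
t=\big((N/2)^d\log(1/\eps_0)/(5D)\big)^{1/(d+1)},\qquad p=\lfloor t\rfloor.
\]
We have $t\log9\ge\frac12(N^d\log(1/\eps_0)/D)^{1/(d+1)}$ and $18\pi^2<2^8$. It therefore suffices to find $\eps$ with $\kappa(X,S_\eps)\ge9^p/(2^{d+1}\pi^2)$. This is trivial if $p=0$, so let $p\ge1$.

Since $D^-(X)\le D$, some half-open cube $W$ of side $2p/N$ contains $k\le2D(2p/N)^d$ points of $X$. Let $y$ be its center. Dirichlet's theorem gives an integer $1\le q\le3^{pk}\le\eps_0^{-1/2}$ such that $\eps=\sqrt{\eps_0}/q$ satisfies
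\[
|e(x_1/\eps)-1|\le2\pi3^{-p},\qquad x=(x_1,\dots,x_d)\in X\cap W .
\]
Put
\[
u(x)=\prod_{l=1}^d\sinc^p\frac{N(x_l-y_l)}{p},\qquad v(x)=\prod_{l=1}^d\sinc\big(N(x_l-y_l)\big),\qquad f=uv\,\big(e(x_1/\eps)-1\big).
\]
Both $u$ and $v$ have spectrum in $[-N/2,N/2]^d$, so $f$ and $v$ belong to $\bl(S_\eps)$. We have $|u|\le1$ everywhere and $|u|\le\pi^{-p}$ outside $W$. Hence $|f|\le2\pi3^{-p}|v|$ on all of $X$, and
\[
\sum_{x\in X}|f(x)|^2\le4\pi^29^{-p}B\|v\|^2=4\pi^29^{-p}BN^{-d}.
\]
Because $1/\eps>2N$, we also have $\|f\|^2=2\|uv\|^2\ge2(2N)^{-d}|u(y)v(y)|^2=2(2N)^{-d}$. Thus $A\le2^{d+1}\pi^29^{-p}B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:arith}]
Let $H=\lfloor\eps_0^{-1/(2r)}\rfloor$. Choose $1\le q\le H^r$ so that, for $\eps=\sqrt{\eps_0}/q$, the first coordinate of every $v_l/\eps$ is within $1/H$ of an integer. Then $|e(x_1/\eps)-1|\le2\pi rC_0(1+|x|)/H$ on $X$. Fix a nonzero Schwartz function $u\in\bl([-N,N]^d)$. The function $u(x)(e(x_1/\eps)-1)$ has squared norm $2\|u\|^2$, and it shows that $A\le C(X,N)H^{-2}$. A product of sinc functions centered at a point of $X$ shows that $B\ge(2N)^d$.
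\end{proof}

\section{Local estimates for multiband functions}\label{sec:local}

We need to know that a multiband function is exponentially small only on an exponentially small part of a typical unit cube, wherever its bands lie. For exponential polynomials with constant coefficients, this follows from the Tur\'an--Nazarov inequality \cite{Nazarov}. Kovrijkine \cite{Kovrijkine} proved an estimate for multiband functions that is uniform in the positions of the bands, but its dependence on the measure of the set is much weaker than the power law needed here. We obtain a power law on most unit cubes. The idea of removing one frequency at a time by means of logarithmic derivatives is Nazarov's, and we carry it out with variable coefficients.

A \emph{unit cube} is from now on a set $Q=z+[0,1)^d$ with $z\in\ZZ^d$. We use the Orlicz norm
\[
\|\psi\|_Q=\inf\Big\{t>0:\int_Qe^{|\psi|/t}\,dx\le2\Big\},
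\]
which is monotone in $|\psi|$. By Jensen's inequality, an estimate $\int_Qe^{\alpha|\psi|}\le C$ bounds $\|\psi\|_Q$ in terms of $\alpha$ and $C$. Conversely,
\begin{equation}\label{eq:cheb}
\|\psi\|_Q\le K\quad\Longrightarrow\quad|\{x\in Q:|\psi(x)|\ge t\}|\le2e^{-t/K}.
\end{equation}

\subsection{Periodic functions}

Let $L$ be a positive integer. Let $\cP_\beta$ be the space of trigonometric polynomials with frequencies in $L^{-1}\ZZ^d\cap[-\beta,\beta]^d$, and let $\cR_\beta$ be the set of quotients $a/b$ with $a,b\in\cP_\beta$ and $b\ne0$. These are functions on the torus $(\RR/L\ZZ)^d$, which consists of $L^d$ unit cubes. The word \emph{fraction} refers to normalized measure on the torus. No constant in this subsection depends on $L$.

The first lemma is a classical weak type estimate; see \cite{Nazarov}.

\begin{lemma}\label{lem:weak}
If $0\ne r\in\cR_\beta$, $1\le l\le d$ and $t>0$, then $|\partial_lr/r|\le t\beta$ outside a fraction $C/t$ of the torus, where $C$ is absolute.
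\end{lemma}

\begin{proof}
It suffices to treat $q\in\cP_\beta$, and by Fubini's theorem we may take $d=1$. With $z=e(x/L)$, write
\begin{equation}\label{eq:factor}
q=cz^{-s}\prod_{k=1}^p(z-\zeta_k),\qquad0\le s\le\beta L,\quad p\le2\beta L .
\end{equation}
Then $q'/q=(2\pi i/L)(H-s)$, where $H=\sum_kz/(z-\zeta_k)$. On the unit circle, the $k$th term of $H$ equals $1-(1-z/\zeta_k)^{-1}$ if $|\zeta_k|\ge1$, and it equals the conjugate of $(1-\bar\zeta_kz)^{-1}$ otherwise. So $|H|\le p+|F_1|+|F_2|$, where each $F_j$ is holomorphic in the unit disc, $\operatorname{Re}F_j\ge0$ and $0\le F_j(0)\le p$.

For $y>0$, the bounded harmonic function $\operatorname{Re}\big(F_j/(F_j+y)\big)$ is nonnegative, and it is at least $1/2$ where $|F_j|\ge y$. By the mean value property, $|F_j|\ge y$ on a fraction at most $2p/y$ of the circle. The lemma follows.
\end{proof}

The next lemma treats a single band. It is an estimate of the type used by Donnelly and Fefferman \cite{DF}.

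\begin{lemma}\label{lem:single}
For $\beta,\theta>0$ there is $K=K(d,\beta,\theta)$ such that every nonzero $q\in\cP_\beta$ satisfies
\[
\big\|\log\big(\sup\nolimits_Q|q|\,/\,|q|\big)\big\|_Q\le K
\]
for all but $\theta L^d$ unit cubes $Q$.
\end{lemma}

\begin{proof}
It is enough to obtain the exceptional fraction $C(d)\theta$. The letter $K$ denotes constants, at least $2$, that depend only on $d,\beta,\theta$.

\emph{Step 1.} For $d=1$ we claim that, outside a fraction $C\theta$,
\begin{equation}\label{eq:max}
\max_{w\in\mathbb C,\ |w|\le8}|q(x+w)|\le K|q(x)| .
\end{equation}
By \eqref{eq:factor},
\[
\frac{q(x+w)}{q(x)}=e(-sw/L)\prod_k(1+a_k),\qquad a_k=\big(e(w/L)-1\big)\frac{z}{z-\zeta_k}.
\]
Since $|e(w/L)-1|\le C/L$ and $\log|1+a|\le\operatorname{Re}a+|a|^2/2$,
\[
\log\frac{|q(x+w)|}{|q(x)|}\le16\pi\beta+\frac CL|H(z)|+\frac C{L^2}\sum_k|z-\zeta_k|^{-2}.
\]
We may assume $p\ge1$. By the preceding proof, $|H|\le Cp/\theta$ outside a fraction $\theta$. The points $z$ within distance $\theta/p$ of some $\zeta_k$ form a fraction at most $C\theta$. Over the rest of the circle, the last sum has integral at most $Cp^2/\theta$. It is therefore at most $Cp^2/\theta^2$ outside a further fraction $\theta$. As $p\le2\beta L$, this proves \eqref{eq:max}.

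\emph{Step 2.} The claim extends to polynomials $V$ of one variable with coefficients in a Hilbert space. These coefficients span a finite-dimensional space. Let $\xi$ be a standard complex Gaussian vector in it, and put $q_\xi=\langle V,\xi\rangle$. Suppose that $\|V(x+w)\|>4K\|V(x)\|$ for some $|w|\le8$. With probability at least $e^{-1/4}-e^{-4}>1/2$ we have both
\[
|q_\xi(x+w)|\ge\tfrac12\|V(x+w)\|\quad\text{and}\quad|q_\xi(x)|\le2\|V(x)\|,
\]
and then \eqref{eq:max} fails for $q_\xi$ at $x$. By Fubini's theorem, such points $x$ form a fraction at most $2C\theta$.

\emph{Step 3.} For general $d$ and $0\le l\le d$, let $V_l(x)$ be the function
\[
(w_1,\dots,w_l)\mapsto q(x_1+w_1,\dots,x_l+w_l,x_{l+1},\dots,x_d),
\]
regarded as an element of $L^2(\{|w_1|=\dots=|w_l|=8\})$ with normalized measure. Step 2, applied in the variable $x_{l+1}$, gives $\|V_{l+1}(x)\|\le K\|V_l(x)\|$ outside a fraction $C\theta$. Hence all but a fraction $Cd\theta$ of the unit cubes $Q$ contain a point $x^0$ with $\|V_d(x^0)\|\le K|q(x^0)|$. By Cauchy's formula,
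\[
|q(x^0+w)|\le K|q(x^0)|,\qquad w\in\mathbb C^d,\ |w|\le4 .
\]
In particular $q(x^0)\ne0$ and $\sup_Q|q|\le K|q(x^0)|$.

\emph{Step 4.} For $v\in\RR^d$ with $|v|=1$, let $\phi(\zeta)=q(x^0+\zeta v)/q(x^0)$. By Jensen's formula, $\phi$ has at most $\log_2K$ zeros $\zeta'_k$ in $|\zeta|\le2$. Divide by the corresponding linear factors, and apply the maximum principle in $|\zeta|\le4$ and Harnack's inequality in $|\zeta|<2$. This gives
\[
|\phi(t)|\ge K^{-3}\prod_k|t-\zeta_k'|,\qquad0\le t\le1.
\]
By H\"older's inequality, $\int_0^1|\phi|^{-\alpha}dt$ is bounded for $\alpha=1/(2\log_2K)$, uniformly in $v$. Integration in polar coordinates around $x^0$ bounds $\int_Q(\sup_Q|q|/|q|)^\alpha$, which proves the lemma.
\end{proof}

We can now show that distant bands cannot cancel a given band, except on small sets. The estimate does not depend on the sizes of $g_1,\dots,g_n$, and no upper bound on the frequencies is assumed.

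\begin{proposition}\label{prop:multi}
For $n\ge1$ and $0<\theta<1$ there is $\Gamma=\Gamma(n,\theta)\ge1$ with the following property. For every $\beta>0$ there is $K=K(d,n,\theta,\beta)\ge1$ such that, whenever $n'\le n$ and
\[
g(x)=g_0(x)+\sum_{j=1}^{n'}g_j(x)e(\lambda_j\cdot x),\qquad g_j\in\cP_\beta,\quad g_0\ne0,\quad\lambda_j\in L^{-1}\ZZ^d,\quad|\lambda_j|\ge\Gamma\beta,
\]
we have
\[
\big\|\log^+\big(\sup\nolimits_Q|g_0|\,/\,|g|\big)\big\|_Q\le K
\]
for all but $\theta L^d$ unit cubes $Q$.
\end{proposition}

\begin{proof}
By adding zero terms we may take $n'=n$. Order the frequencies so that $|\lambda_1|\le\dots\le|\lambda_n|$, and put $\lambda_0=0$ and $\theta'=\theta/(4n+1)$. Starting from $F_n=g$, we construct
\[
F_k=\sum_{j=0}^kr_{k,j}\,e(\lambda_j\cdot x),\qquad r_{k,j}\in\cR_{4^{n-k}\beta},\qquad k=n,\dots,0 .
\]
If $r_{k,k}=0$, set $F_{k-1}=F_k$ and keep the coefficients. Otherwise choose a coordinate $l$ with $|\lambda_{k,l}|=|\lambda_k|$, put $t_k=2\pi i\lambda_{k,l}$, and set
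\[
F_{k-1}=F_k-\frac1{t_k}\Big(\partial_lF_k-\frac{\partial_lr_{k,k}}{r_{k,k}}F_k\Big).
\]
The new coefficients are
\[
r_{k-1,j}=\Big(1-\frac{\lambda_{j,l}}{\lambda_{k,l}}\Big)r_{k,j}-\frac1{t_k}\Big(\partial_lr_{k,j}-\frac{\partial_lr_{k,k}}{r_{k,k}}r_{k,j}\Big),
\]
and the one with $j=k$ vanishes. If $r_{k,j}=a/b$ and $r_{k,k}=a'/b'$, this expression can be written over the denominator $b^2a'b'$. So the bandwidths of numerator and denominator grow by a factor of at most four.

Consider the quotients $\tau_k=r_{k-1,0}/r_{k,0}$ and $\sigma_k=F_{k-1}/F_k$. Both equal $1$ if $r_{k,k}=0$. Otherwise
\[
\tau_k=1-\frac1{t_k}\Big(\frac{\partial_lr_{k,0}}{r_{k,0}}-\frac{\partial_lr_{k,k}}{r_{k,k}}\Big),\qquad
\sigma_k=1-\frac1{t_k}\Big(\frac{\partial_lF_k}{F_k}-\frac{\partial_lr_{k,k}}{r_{k,k}}\Big).
\]
We check that they are well defined. If $r_{k,0}\ne0$, Lemma \ref{lem:weak} gives $|\tau_k-1|\le1/2$ outside a fraction $C4^n/\Gamma$. Choose $\Gamma\ge(n+1)4^n$ so large that this fraction is at most $\theta'/2$. Then $r_{k-1,0}\ne0$. By induction $F_0=r_{0,0}\ne0$, and so no $F_k$ vanishes identically. Computing $F_0$ in two ways gives
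\begin{equation}\label{eq:identity}
g\prod_{k=1}^n\sigma_k=g_0\prod_{k=1}^n\tau_k .
\end{equation}

Writing $F_k$ over a common denominator shows that $F_k\in\cR_{2|\lambda_k|}$, because $|\lambda_k|\ge(n+1)4^n\beta$. Also $r_{k,k}\in\cR_{2|\lambda_k|}$ and $|t_k|=2\pi|\lambda_k|$. By Lemma \ref{lem:weak}, the mean of $|\sigma_k|^{1/2}$ over the torus is bounded by an absolute constant. By Markov's inequality, $\|\log^+|\sigma_k|\|_Q\le K$ for all but a fraction $\theta'$ of the cubes.

The function $\tau_k$ belongs to $\cR_{2\cdot4^n\beta}$. Apply Lemma \ref{lem:single} to its numerator and denominator. For all but a fraction $2\theta'$ of the cubes, there is a number $c_Q$ with $\|\log|\tau_k|-c_Q\|_Q\le K$. For all but a fraction $\theta'$ of the cubes, $|\tau_k-1|\le1/2$ on at least half of $Q$. When both hold, \eqref{eq:cheb} gives $|c_Q|\le\log2+K\log4$, and so $\|\log|\tau_k|\|_Q$ is bounded.

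Finally, apply Lemma \ref{lem:single} to $g_0$, with exceptional fraction $\theta'$. By \eqref{eq:identity},
\[
\log^+\frac{\sup_Q|g_0|}{|g|}\le\log\frac{\sup_Q|g_0|}{|g_0|}+\sum_k\log^+|\sigma_k|+\sum_k\big|\log|\tau_k|\big| .
\]
The exceptional fractions add up to at most $(4n+1)\theta'=\theta$.
\end{proof}

\subsection{Localization}

Two standard facts allow us to pass from $\RR^d$ to a torus. The first provides a bandlimited cutoff function.

\begin{lemma}\label{lem:cutoff}
Let $0<h\le1$, $0<\theta<1$ and $\delta=h\theta/20$. For all $L\ge L(d,h,\theta)$ there is $\varphi\in\bl([-h,h]^d)$ such that $0\le\varphi\le1$ and
\[
\varphi(x)\ge\tfrac12\ \text{ if }|x|\le(1-\theta)L/2,\qquad\varphi(x)\le e^{-5\delta L}(1+|x|)^{-2d-1}\ \text{ if }|x|\ge L/2 .
\]
\end{lemma}

\begin{proof}
Let $p=\lfloor h\theta L/4\rfloor$ and $k(t)=c\sinc^{2p}(ht/p)$, normalized by $\int k=1$. Then $\hat k$ is supported in $[-h,h]$ and $|\hat k|\le1$, so $c=k(0)\le2$. Hence $k(t)\le2\pi^{-2p}(\theta L/(4|t|))^{2p}$.

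Let $\chi$ be the convolution of $k$ with the indicator function of $\{|t|\le(1-\theta/2)L/2\}$. For $|t|\le(1-\theta)L/2$ we have $\chi(t)\ge1-L\pi^{-2p}$. A point with $|t|\ge L/2$ has distance at least $\theta|t|/2$ from the interval, so that $\chi(t)\le2L\pi^{-2p}(L/(2|t|))^{2p}$. Since $p\ge5\delta L-1$ and $\pi^2>e$, the function $\varphi(x)=\prod_l\chi(x_l)$ has the stated properties for large $L$.
\end{proof}

The second fact is the convergence of the logarithmic integral. It prevents a bandlimited function from decaying at an exponential rate over many dyadic scales. We write $\log^-t=\max\{0,-\log t\}$.

\begin{lemma}\label{lem:log}
If $F\in\bl([-\beta,\beta]^d)$, $|F(0)|=1$ and $|F(x)|\le(1+|x|)^d$, then
\[
\sum_{L=1,2,4,\dots}L^{-d-1}\int_{|x|\le L}\log^-|F|\,dx\le C(d)(1+\beta).
\]
\end{lemma}

\begin{proof}
For $v\in\RR^d$ with $|v|=1$, the function $\phi(\zeta)=F(\zeta v)$ is bounded on $\RR$ and has exponential type at most $2\pi d\beta$. For nonreal $\zeta$ it therefore satisfies \cite[Chapter III]{Koosis}
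\[
\log|\phi(\zeta)|\le2\pi d\beta|\operatorname{Im}\zeta|+\frac1\pi\int_\RR\frac{|\operatorname{Im}\zeta|}{|\zeta-t|^2}\log|\phi(t)|\,dt .
\]
Average over $|\zeta|=1$. The average of the left side is at least $\log|\phi(0)|=0$. The averaged kernel is a probability density that is at least $c(1+|t|)^{-2}$, and at most $Ct^{-2}$ for $|t|\ge2$. Since $\log^+|\phi(t)|\le d\log(1+|t|)$, we obtain
\[
\int_0^\infty\frac{\log^-|\phi(t)|}{(1+t)^{2}}\,dt\le C(d)(1+\beta).
\]
Polar coordinates give $\int\log^-|F(x)|\,(1+|x|)^{-d-1}dx\le C(d)(1+\beta)$. The lemma follows, because the sum of $L^{-d-1}$ over the powers of two $L\ge\max\{1,|x|\}$ is at most $C(d)(1+|x|)^{-d-1}$.
\end{proof}

A \emph{window} is a cube $W=z+[-L/2,L/2)^d$, where $z\in\ZZ^d$ and $L\ge4$ is a power of two. For $h\in\{\frac12,\frac14,\dots\}$, an \emph{$(h,m)$-set} is a nonempty union $\Omega$ of at most $m$ cubes $h(k+[0,1)^d)$, $k\in\ZZ^d$. Let $\cT(\Omega,L)$ be the space of trigonometric polynomials with frequencies in $\Omega\cap L^{-1}\ZZ^d$. If $L\ge1/h$ is a power of two, then
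\begin{equation}\label{eq:dim}
\dim\cT(\Omega,L)\le mh^dL^d .
\end{equation}
We call $y$ a \emph{peak} of a nonnegative function $G\not\equiv0$ if $G(x)\le(1+|x-y|)^dG(y)$ for all $x$.

\begin{lemma}\label{lem:model}
Given $h$, $m$ and $0<\theta<1/(2d+2)$, there are positive constants $\delta,b,L_1$ and a positive integer $J$, depending only on $d,h,m,\theta$, with the following property. Let $S$ be compact, let $\Omega\supset S+[-h,h]^d$ be an $(h,m)$-set, and let $0\ne f\in\bl(S)$. Then there is a continuous function $G\ge0$, vanishing at infinity, with $\|f\|^2\le m\|G\|^2$, for which the following holds.

For every peak $y$ of $G$ and every power of two $L_0\ge L_1$, there are a window $W\subset\{x:|x-y|\le L\}$ of side $L\in[L_0,2^JL_0]$ and a polynomial $g\in\cT(\Omega,L)$ such that
\begin{enumerate}
\item[\rm(i)] $|g(x)|\le|f(x)|/G(y)+e^{-4\delta L}$ for all $x\in W$;
\item[\rm(ii)] $|\{x\in Q:|g(x)|\le e^{-2\delta L}\}|\le8e^{-2bL}$ for all but $(2d+2)\theta L^d$ unit cubes $Q\subset W$.
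\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Separated clusters.} Let $\Gamma=\Gamma(m,\theta)$ be as in Proposition \ref{prop:multi}. We group the cubes of $\Omega$ into clusters $\Omega_j$ with centers $\mu_j\in h\ZZ^d$ so that
\[
\Omega_j+[-1,1]^d\subset\mu_j+[-\beta,\beta]^d,\qquad|\mu_j-\mu_k|\ge\Gamma\beta\quad(j\ne k).
\]
To do this, start with $\beta=2$ and one cluster for each cube, centered at a corner. Whenever two centers are closer than $\Gamma\beta$, merge the two clusters, keep one of the centers, and replace $\beta$ by $(\Gamma+1)\beta$. The process stops after fewer than $m$ steps. So $\beta$ is one of $m$ values determined by $m$ and $\theta$. Let $K$ be the largest of the corresponding constants in Proposition \ref{prop:multi}. Take $\delta$ from Lemma \ref{lem:cutoff} and put $b=\delta/(2K)$.

Define $f_j$ by $\hat f_j=\hat f\,1_{\Omega_j}$, and let $G=\max_j|f_j|$. This function is continuous and vanishes at infinity, and $\|f\|^2=\sum_j\|f_j\|^2\le m\|G\|^2$.

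\emph{Choice of the window.} Let $y$ be a peak. After normalizing $f$ and renumbering the clusters, we may assume that $G(y)=|f_0(y)|=1$. Apply Lemma \ref{lem:log} to $f_0(y+x)e(-\mu_0\cdot x)$. If $J$ is large enough, some power of two $L\in[L_0,2^JL_0]$ satisfies
\begin{equation}\label{eq:spread}
\int_{|x-y|\le L}\log^-|f_0|\,dx\le\theta\delta L^{d+1}.
\end{equation}
Let $W$ be a window of side $L$ whose center $z$ satisfies $|z-y|\le1/2$. From here on, $L_1\ge1/h$ is taken large enough for each inequality.

\emph{Periodization.} With $\varphi$ from Lemma \ref{lem:cutoff}, put
\[
g_j(x)=\sum_{v\in\ZZ^d}f_j(x+Lv)\,\varphi(x+Lv-z),\qquad g=\sum_jg_j .
\]
By the Poisson summation formula, $g_j$ is a trigonometric polynomial whose frequencies lie in $L^{-1}\ZZ^d$, in $\Omega$, and in $\mu_j+[-\beta,\beta]^d$. In particular $g\in\cT(\Omega,L)$. Since $|f_j(x)|\le(1+|x-y|)^d$, the terms with $v\ne0$ contribute at most $C(d)e^{-5\delta L}$ on $W$. Therefore
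\begin{equation}\label{eq:alias}
\sum_j|g_j(x)-f_j(x)\varphi(x-z)|\le e^{-4\delta L},\qquad x\in W,
\end{equation}
which implies (i).

By \eqref{eq:spread}, at most $\theta L^d$ unit cubes $Q\subset W$ have $\sup_Q|f_0|<e^{-\delta L}$. At most $2d\theta L^d$ unit cubes of $W$ fail to lie in $\{|x-z|\le(1-\theta)L/2\}$. On all other cubes, \eqref{eq:alias} gives $\sup_Q|g_0|\ge\frac14e^{-\delta L}$. In particular $g_0\ne0$. Apply Proposition \ref{prop:multi} to $g(x)e(-\mu_0\cdot x)$, with $\lambda_j=\mu_j-\mu_0$. After at most $\theta L^d$ more cubes are discarded, \eqref{eq:cheb} gives
\[
|\{x\in Q:|g(x)|\le e^{-2\delta L}\}|\le2(4e^{-\delta L})^{1/K}\le8e^{-2bL},
\]
which is (ii).
\end{proof}

\section{Nonuniform sampling strategy}\label{sec:strategy}

Fix a layout and index its slots by $\nu$. Let the points $x_\nu$ be independent, each uniformly distributed in its slot. A random set on the whole space cannot be expected to be stable, because rare bad configurations occur somewhere; compare \cite{BG}. We show that bad configurations are very unlikely in each window, and then exclude all of them with the Lov\'asz local lemma.

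A \emph{type} is a triple $T=(h,m,\eta)$, where $h,\eta\in\{\frac12,\frac14,\dots\}$, $m$ is a positive integer, and
\begin{equation}\label{eq:type}
mh^d\le(1-\eta)D.
\end{equation}
For each type put
\[
\theta=\frac{\eta}{4\,(3^d(2d+2)+1)},
\]
and take $\delta,b,J,L_1$ from Lemma \ref{lem:model}. We will enlarge $L_1=L_1(T)$ finitely many times, depending only on $d$, $\rho$ and $T$. We assume at once that $L_1\ge4/\eta$ and $e^{\delta L_1}\ge2$.

For a window $W$ of side $L\ge L_1$, let $I(W)$ be the set of slots whose cells lie in $W$. Since $\Delta x\le1$, we may assume that
\begin{equation}\label{eq:count}
(1-\eta/4)DL^d\le D(L-2)^d\le\#I(W)\le DL^d .
\end{equation}
For an $(h,m)$-set $\Omega$, let $\cG(T,\Omega,W)$ be the set of all $g\in\cT(\Omega,L)$ such that
\begin{equation}\label{eq:G}
\Prob\big(|g(x_\nu)|\le e^{-2\delta L}\big)\le e^{-bL}\quad\text{for all but $\tfrac\eta4DL^d$ indices }\nu\in I(W).
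\end{equation}
This set of polynomials is not random.

\begin{lemma}\label{lem:inG}
If $L_1$ is large enough, every $g\in\cT(\Omega,L)$ with property {\rm(ii)} of Lemma \ref{lem:model} belongs to $\cG(T,\Omega,W)$.
\end{lemma}

\begin{proof}
The cells that meet a given unit cube contain at most $3^dD$ slots. So at most $3^d(2d+2)\theta DL^d$ slots meet a cube that is exceptional in (ii). The other slots in $I(W)$ are disjoint and have measure at least $\rho/D$. The sum of their probabilities in \eqref{eq:G} is therefore at most $(8/\rho)DL^de^{-2bL}$. For large $L$, at most $\theta DL^d$ of these probabilities exceed $e^{-bL}$. By the choice of $\theta$, the two counts add up to $\frac\eta4DL^d$.
\end{proof}

Let $\cE(T,\Omega,W)$ be the event that some $g\in\cG(T,\Omega,W)$ satisfies
\[
|g(x_\nu)|<e^{-3\delta L}\quad\text{for all but $\tfrac\eta4DL^d$ indices }\nu\in I(W).
\]
It is an open subset of the product of the slots, and it depends only on the points $x_\nu$ with $\nu\in I(W)$.

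A union bound over a net of polynomials would require a large oversampling factor. We use instead the sample compression argument of learning theory \cite{FW}, which needs only an arbitrarily small fixed proportion of excess samples.

\begin{lemma}\label{lem:prob}
If $L_1$ is large enough, then $\Prob(\cE(T,\Omega,W))\le\exp(-c_1DL^{d+1})$, where $c_1=b\eta/8$.
\end{lemma}

\begin{proof}
We may assume that $\cG=\cG(T,\Omega,W)$ is not empty. Fix a sequence in $\cG$ that is dense in $\cG$. For $I'\subset I(W)$, let $g_{I'}$ be the first member of this sequence whose modulus is less than $e^{-3\delta L}$ at all points $x_\nu$, $\nu\in I'$, if there is one. It depends only on these points.

Suppose that the event occurs because of $g$, and let $I$ be the set of $\nu\in I(W)$ with $|g(x_\nu)|<e^{-3\delta L}$. Consider the evaluations at $x_\nu$, $\nu\in I$, as linear functionals on $\cT(\Omega,L)$. Among them choose a basis of their span whose determinant has maximal modulus, and let $I'\subset I$ be its index set. Then $\#I'\le\dim\cT(\Omega,L)$. By Cramer's rule, each of the functionals is a combination of this basis with coefficients of modulus at most one.

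The polynomial $g_{I'}$ exists, because the inequalities for $g$ are strict. By \eqref{eq:dim}, for large $L$,
\begin{equation}\label{eq:compress}
|g_{I'}(x_\nu)|\le mL^de^{-3\delta L}\le e^{-2\delta L},\qquad\nu\in I .
\end{equation}

Now fix any sets $I'\subset I\subset I(W)$ with $\#I'\le\dim\cT(\Omega,L)$ and $\#(I(W)\setminus I)\le\frac\eta4DL^d$. Condition on the points $x_\nu$, $\nu\in I'$, and suppose that $g_{I'}$ exists. By \eqref{eq:dim}, \eqref{eq:type} and \eqref{eq:count}, the number of indices in $I\setminus I'$ for which the inequality in \eqref{eq:G} holds for $g_{I'}$ is at least
\[
\Big(1-\frac\eta4-\frac\eta4-(1-\eta)-\frac\eta4\Big)DL^d=\frac\eta4DL^d .
\]
By independence, \eqref{eq:compress} has conditional probability at most $\exp(-\frac{b\eta}4DL^{d+1})$. There are at most $3^{DL^d}$ pairs $(I',I)$, and the lemma follows for large $L$.
\end{proof}

The exponent $DL^{d+1}$ permits a union bound over a very large family of spectra. Put
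\begin{equation}\label{eq:RL}
R_L=\exp\big(c_2DL^{d+1}\big),\qquad c_2=\frac{c_1}{2dm}.
\end{equation}

\begin{lemma}\label{lem:grid}
If the numbers $L_1(T)$ are large enough, there is a grid $X$ in the layout for which none of the events $\cE(T,\Omega,W)$ occurs. Here $T$ ranges over all types, $W$ over all windows of side $L\ge L_1(T)$, and $\Omega$ over all $(h,m)$-sets in $[-R_L,R_L]^d$.
\end{lemma}

\begin{proof}
For given $T$ and $W$ there are at most $(3R_L/h)^{dm}$ sets $\Omega$. By Lemma \ref{lem:prob}, the union of the corresponding events has probability at most
\[
(3/h)^{dm}\exp(-c_1DL^{d+1}/2)\le h\eta2^{-m}e^{-2L^d}.
\]
The last inequality holds for large $L_1(T)$, because $D\ge1$. Let $\cE_W$ be the union of all the listed events that belong to $W$. The weights $h\eta2^{-m}$ have sum at most one, so
\begin{equation}\label{eq:EW}
\Prob(\cE_W)\le e^{-2L^d}.
\end{equation}

We use the general local lemma \cite[Lemma 5.1.1]{AS}. Suppose that each of finitely many events $\cE_W$ is independent of the family of those outside a set of neighbors $W'\sim W$, and that
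\[
\Prob(\cE_W)\le p_W\prod_{W'\sim W}(1-p_{W'})
\]
for some numbers $0\le p_W<1$. Then with positive probability none of the events occurs.

Let two distinct windows be neighbors if they intersect, and take $p_W=e^{-L^d}$. A window of side $L$ meets at most $(L+L'+1)^d\le(LL')^d$ windows of side $L'$. Hence
\[
\prod_{W'\sim W}(1-p_{W'})\ge\exp\Big(-2L^d\sum_{L'=4,8,\dots}(L')^de^{-(L')^d}\Big)\ge e^{-L^d}.
\]
By \eqref{eq:EW}, every finite family of the events $\cE_W$ can be avoided. Their complements are closed subsets of the product of the slots, which is compact. So all of them can be avoided at once.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $X$ be the grid of Lemma \ref{lem:grid}. Let $S=\bigcup_j(\Sigma_j+\omega_j)$ and $0\ne f\in\bl(S)$.

\emph{Choice of a type.} Since the sets $\Sigma_j$ are compact, there is $h\in\{\frac12,\frac14,\dots\}$ such that
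\[
V:=\sum_j\big|\Sigma_j+[-2h,2h]^d\big|\le\sum_j|\Sigma_j|+\frac\eta2 .
\]
As $D\ge1$, we have $V\le(1-\eta/2)D$. Put $m=\lfloor h^{-d}V\rfloor$, and let $\eta'$ be the largest power of two not exceeding $\eta/2$. Then $T=(h,m,\eta')$ is a type, and it depends only on $\eta$ and the sets $\Sigma_j$.

Let $\Omega$ be the union of the cubes $h(k+[0,1)^d)$ that meet $S+[-h,h]^d$. It lies in $S+[-2h,2h]^d$, so it is an $(h,m)$-set contained in $[-R-C,R+C]^d$. Let $L_0$ be the smallest power of two such that $L_0\ge L_1(T)$ and $\Omega\subset[-R_{L_0},R_{L_0}]^d$. Put $\ell=2^JL_0$. By \eqref{eq:RL},
\begin{equation}\label{eq:ell}
\ell\le C\Big(1+\frac{\log R}D\Big)^{1/(d+1)}.
\end{equation}

\emph{The upper inequality.} If $F$ has spectrum in a cube of side at most one, then $\sum_Q\sup_Q|F|^2\le C(d)\|F\|^2$. This follows from the Sobolev inequality and Plancherel's theorem after a modulation. The function $f$ is an orthogonal sum of at most $m$ such functions, and each unit cube contains at most $3^dD$ points of $X$. Hence $\sum_{x\in X}|f(x)|^2\le C(d)\,mD\|f\|^2$.

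\emph{The lower inequality at a peak.} Let $G$ be as in Lemma \ref{lem:model}, and let $y$ be a peak of $G$. The lemma provides a window $W$ of side $L\in[L_0,\ell]$ and a polynomial $g$. By Lemma \ref{lem:inG}, $g\in\cG(T,\Omega,W)$. Since $R_L\ge R_{L_0}$, the event $\cE(T,\Omega,W)$ does not occur for $X$. So $|g|\ge e^{-3\delta L}$ at more than $\frac{\eta'}4DL^d\ge D$ points of $X\cap W$. At these points, property (i) gives
\[
|f(x)|\ge(e^{-3\delta L}-e^{-4\delta L})\,G(y)\ge e^{-4\delta\ell}\,G(y).
\]
Therefore
\begin{equation}\label{eq:peak}
D\,G(y)^2\le e^{8\delta\ell}\sum_{x\in X,\ |x-y|\le\ell}|f(x)|^2 .
\end{equation}

\emph{The lower inequality in $L^2$.} Given $u\in\RR^d$, choose $y$ to maximize $G(y)(1+|y-u|)^{-d}$. The maximum exists because $G$ is continuous and vanishes at infinity. Then $G(u)\le G(y)(1+|y-u|)^{-d}$. The inequality
\[
1+|x-u|\le(1+|x-y|)(1+|y-u|)
\]
shows that $y$ is a peak. Together with \eqref{eq:peak}, it also gives
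\[
D\,G(u)^2\le e^{8\delta\ell}(1+\ell)^{2d}\sum_{x\in X}\frac{|f(x)|^2}{(1+|x-u|)^{2d}} .
\]
Integrating over $u$, we find
\[
\|f\|^2\le m\|G\|^2\le C(d)\,m\,e^{8\delta\ell}(1+\ell)^{2d}\,\frac1D\sum_{x\in X}|f(x)|^2 .
\]
By \eqref{eq:ell}, this is the lower inequality in \eqref{eq:main}.
\end{proof}

\begin{remark}
If the shapes $\Sigma_j$ and the bound $R$ are given in advance, the local lemma is not needed. Suppose that $1/\Delta x$ is an integer and that the slots are the same in every cell. Draw the points independently in one window of side $\ell=2^JL_0$, and repeat this pattern with period $\ell$. The points indexed by $I(W)$ are still independent for every window $W$ of side at most $\ell$. Up to periodicity, the proof uses at most $(J+1)\ell^d$ of the events $\cE_W$. By \eqref{eq:EW}, the resulting grid satisfies \eqref{eq:main} for all $\omega_j\in[-R,R]^d$ with probability at least $1-(J+1)\ell^de^{-2L_0^d}$. This exceeds $1-e^{-L_0^d}$ if $L_1$ is large enough. So a periodic nonuniform grid attains the optimal bound on a given range of scales, provided that its period is allowed to grow as in \eqref{eq:ell}.
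\end{remark}

\section{Conclusions}\label{sec:conclusions}

Bandlimited multiscale functions can be sampled arbitrarily close to the Landau rate on a macro-micro grid that does not depend on the scales. For fixed bandwidths, and a density $D\ge1$ that exceeds the Landau rate by a fixed factor, the best condition number over the scales $\eps\ge\eps_0$ is given by \eqref{eq:law}. Repeating a fixed microscale pattern in every cell costs a power of $\eps$. Varying the pattern from cell to cell reduces the cost to $\eps^{-o(1)}$.

Our constants grow very rapidly with the number of bands and as the density approaches the Landau rate, and we have not tried to optimize them. Corollary \ref{cor:blind} gives stable recovery when the scales are unknown, but it does not provide an efficient algorithm for finding them.

\end{document}
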